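# A Short Proof of the Condition Number Bound for the Splitting Preconditioner

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This note concerns the Splitting preconditioner for the normal equations of the Interior Point Method, with the basis chosen by the sparsity-aware ordering of Heredia, Castro and Oliveira. Their theorem bounds the preconditioned columns and the condition number. We derive both bounds from one inequality, obtained by truncating a vector at a threshold and integrating over the threshold. The proof needs no case analysis and no Frobenius norm, and it gives a stronger result. For a constraint matrix $A$ with full row rank and no zero column, and a basis $B$ computed from the current weights, the condition number is at most $K^2\|B^{-1}A\|^2$, where $K$ is the largest number of nonzero entries in a column. The earlier bound has an additional dimension factor. An example shows that the constant $K^2$ cannot be reduced.

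**Keywords:** Interior Point Method, Splitting preconditioner, condition number.

## 1 INTRODUCTION

Each iteration of a primal-dual Interior Point Method (IPM) solves a linear system whose weights become very unequal near an optimal solution, see [11]. The Splitting Preconditioner (SP) of [8] responds by selecting a basis $B$ among the columns of large weight in the constraint matrix $A\in\mathbb R^{m\times n}$. It serves as the second phase of the hybrid methods in [2, 6, 10].

The quality of the SP depends on the order in which the columns are examined. For the ordering by weight, Monteiro, O'Neal and Tsuchiya [7] proved that the condition number has a bound independent of the weights. That choice of basis is compared with maximum volume bases in [9], and an ordering that exploits sparsity is studied in [4]. Heredia, Castro and Oliveira [6] divide the square root of each weight by the number of nonzero entries in its column. Their main result, [6, Theorem 4.1], estimates every preconditioned column and bounds the condition number by $nK^2\|B^{-1}A\|^2$, where $K$ is the largest number of nonzero entries in a column. Their proof gives $m$ in place of $n$.

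That proof is adapted from [7], the closest earlier work. It separates the basic columns, the rejected columns and the columns never examined. Each of the last two classes is estimated through its own minimum weight. The estimates are then added in the Frobenius norm and converted back to the spectral norm, at the cost of the factor $m$.

The objective of this note is to replace these steps by a single estimate, valid for any set of columns. One column gives the column bound. All the columns together give the condition number bound, with no factor $m$ or $n$. The hypotheses are those of [6]: $A$ has full row rank and no zero column, and the basis is computed from the current positive weights.

The ingredients are classical. The zero pattern of $B^{-1}A$ recorded in (3.3) also underlies [6, 7]. Decomposing weights into level sets is familiar from the greedy algorithm for matroids, see [5]. Adding inequalities between quadratic forms, each given by the norm of a coefficient matrix, is a standard technique of support theory, see [1, 3]. The contribution here is to apply them to the level sets of the SP ordering. No result from these references is used in the proof.

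## 2 THE NORMAL EQUATIONS OF THE INTERIOR POINT METHOD

For the problem $\min\{c^Tx : Ax=b,\ x+s=u,\ x,s\ge0\}$, let $z$ and $w$ be the dual variables associated with $x\geq0$ and $s\geq0$. Block elimination in the Newton system leads to a system with matrix

$$A\Theta A^T,\qquad \Theta=\operatorname{diag}(\theta_1,\ldots,\theta_n),\qquad \theta_j=(z_j/x_j+w_j/s_j)^{-1}.$$

Only the positivity of the $\theta_j$ will be used.

We denote by $A_j$ the $j$-th column of $A$ and by $\operatorname{nnz}(A_j)$ its number of nonzero entries. For a nonempty set $J\subseteq\{1,\ldots,n\}$, the corresponding column submatrix of $A$ is $A_J$, and the corresponding principal submatrix of $\Theta$ is $\Theta_J$. We set

$$K_J=\max_{j\in J}\operatorname{nnz}(A_j),\qquad K=K_{\{1,\ldots,n\}}.$$

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. For a symmetric positive definite matrix, $\kappa=\lambda_{\max}/\lambda_{\min}$.

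## 3 THE SPLITTING PRECONDITIONER

Suppose that $A$ has rank $m$ and no zero column. The ordering of [6] uses the numbers

$$k_j=\theta_j^{1/2}/\operatorname{nnz}(A_j),$$

which require the columns to be nonzero. Since $1\le\operatorname{nnz}(A_j)\le K_J$ for $j\in J$,

$$k_j^2\le\theta_j\quad\text{for all } j,\qquad\qquad \theta_j\le K_J^2\,k_j^2\quad\text{for } j\in J. \tag{3.1}$$

**Algorithm 1** ([6, Algorithm 2]). Start with $\mathscr B=\emptyset$. Visit the indexes $j$ in non-increasing order of $k_j$, breaking ties arbitrarily. Add $j$ to $\mathscr B$ if $A_j$ is outside the span of the columns already chosen.

The version in [6] stops when $|\mathscr B|=m$. The output is the same, because $m$ independent columns span $\mathbb R^m$.

Let $B=A_{\mathscr B}$ and $\mathscr N=\{1,\ldots,n\}\setminus\mathscr B$. The SP is the matrix $P=B\Theta_{\mathscr B}^{1/2}$. Separating the basic and nonbasic columns gives

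$$P^{-1}A\Theta A^TP^{-T}=I_m+WW^T,\qquad W=P^{-1}A_{\mathscr N}\Theta_{\mathscr N}^{1/2}. \tag{3.2}$$

We index the rows of $B^{-1}A$ by $\mathscr B$. Immediately after $j$ is visited, $A_j$ lies in the span of the columns $A_i$ chosen so far, and all of these have $k_i\ge k_j$. Coordinates in a basis are unique, so

$$(B^{-1}A)_{ij}=0\quad\text{whenever}\quad k_i<k_j. \tag{3.3}$$

## 4 NEW PROOF OF THE BOUND

**Theorem 4.1.** *Let $A\in\mathbb R^{m\times n}$ have rank $m$ and no zero column, let $\Theta$ be diagonal with positive diagonal entries, and let $\mathscr B$ be given by Algorithm 1 for this $\Theta$. Then, for every nonempty $J\subseteq\{1,\ldots,n\}$,*

$$\|P^{-1}A_J\Theta_J^{1/2}\|\le K_J\,\|B^{-1}A_J\|. \tag{4.1}$$

*Moreover:*

1. $\theta_j^{1/2}\|\Theta_{\mathscr B}^{-1/2}B^{-1}A_j\|=1$ *for* $j\in\mathscr B$;
2. $\theta_j^{1/2}\|\Theta_{\mathscr B}^{-1/2}B^{-1}A_j\|\le\operatorname{nnz}(A_j)\,\|B^{-1}A_j\|$ *for* $j\in\mathscr N$;
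3. $\kappa(P^{-1}A\Theta A^TP^{-T})\le K^2\|B^{-1}A\|^2$.

**Proof.** Let $T=B^{-1}A_J$ and $x\in\mathbb R^{\mathscr B}$. For $t\ge0$, let $x^t$ be obtained from $x$ by setting to zero the entries $x_i$ with $k_i^2\le t$. By (3.3), $(T^Tx)_j=(T^Tx^t)_j$ whenever $k_j^2>t$. Hence

$$\sum_{j\in J:\ k_j^2>t}(T^Tx)_j^2\ \le\ \|T^Tx^t\|^2\ \le\ \|T\|^2\sum_{i\in\mathscr B:\ k_i^2>t}x_i^2 .$$

Integrating over $t\in[0,\infty)$ gives

$$\sum_{j\in J}k_j^2\,(T^Tx)_j^2\ \le\ \|T\|^2\sum_{i\in\mathscr B}k_i^2\,x_i^2 .$$

By (3.1), it follows that $\|\Theta_J^{1/2}T^Tx\|\le K_J\|T\|\,\|\Theta_{\mathscr B}^{1/2}x\|$ for every $x$. This is (4.1), because $\Theta_J^{1/2}T^T\Theta_{\mathscr B}^{-1/2}$ is the transpose of $P^{-1}A_J\Theta_J^{1/2}$.

Item 1 says that the columns of $P^{-1}P=I_m$ have norm one. Item 2 is (4.1) for $J=\{j\}$. For item 3, the choice $J=\{1,\ldots,n\}$ gives $\lambda_{\max}\le K^2\|B^{-1}A\|^2$, and (3.2) gives $\lambda_{\min}\ge1$. □

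Items 1 and 2 are those of [6, Theorem 4.1]. Item 3 implies the bound $nK^2\|B^{-1}A\|^2$ stated there, as well as the bounds $K^2\|B^{-1}A\|_F^2$ and $mK^2\|B^{-1}A\|^2$ reached in its proof.

The basis changes with the IPM iteration, but $A$ has only finitely many bases. If $\chi$ is the maximum of $\|B^{-1}A\|$ over all of them, then $\kappa\le K^2\chi^2$ at every iteration in which the basis is recomputed. This quantity depends only on $A$.

Observe also that the proof uses nothing about $\operatorname{nnz}(A_j)$ except that it is at least 1. Replacing these numbers by 1 gives the ordering by weight of [7]. For that ordering the same proof yields $\kappa\le\|B^{-1}A\|^2\le\chi^2$.

## 5 AN EXTREMAL EXAMPLE

Fix $m\ge2$, $1\le K\le m$ and $0<\rho<1$. Let $a\in\mathbb R^m$ have exactly $K$ nonzero entries, and take

$$A=(\,I_m\ \ a\,),\qquad \theta_1=\cdots=\theta_m=1,\qquad \theta_{m+1}=\rho^2K^2 .$$

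Then $k_1=\cdots=k_m=1$ and $k_{m+1}=\rho<1$, so Algorithm 1 gives $B=P=I_m$. For $j=m+1$, the two sides of item 2 are $\rho K\|a\|$ and $K\|a\|$. Their ratio tends to 1 as $\rho\to1$.

The preconditioned matrix is $I_m+\rho^2K^2aa^T$, whose smallest eigenvalue is 1 because $m\ge2$. Therefore

$$\frac{\kappa(P^{-1}A\Theta A^TP^{-T})}{\|B^{-1}A\|^2}=\frac{1+\rho^2K^2\|a\|^2}{1+\|a\|^2}\longrightarrow K^2$$

as $\rho\to1$ and $\|a\|\to\infty$. Thus, for every $m\ge2$ and $1\le K\le m$, the constant $K^2$ in item 3 is the best possible.

## 6 CONCLUSIONS

Both estimates in the theorem of Heredia, Castro and Oliveira are instances of (4.1). At each threshold the required inequality is just the definition of the spectral norm, and integration restores the weights. Since all columns are treated at once, the case analysis and the two comparisons between matrix norms are no longer needed. The dimension factor disappears with them, and the remaining constant is sharp.

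**RESUMO.** Esta nota apresenta uma demonstração curta do teorema de Heredia, Castro e Oliveira sobre o precondicionador Separador. As estimativas das colunas e do número de condição decorrem de uma única desigualdade, obtida por truncamento e integração. Se $A$ tem posto linha completo e nenhuma coluna nula, e se a base $B$ é calculada com os pesos atuais pela ordenação desses autores, o número de condição não excede $K^2\|B^{-1}A\|^2$, onde $K$ é o maior número de elementos não nulos em uma coluna. Um exemplo mostra que a constante $K^2$ não pode ser reduzida.

**Palavras-chave:** Método de Pontos Interiores, precondicionador Separador, número de condição.
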